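# Hardness of Exact Prediction under Isotropic Sample-Free Priors

Claude

*Autonomous unpublished manuscript*

**Summary.** This article asks whether a prior for predictor-dependent distributions can be free of the sample and still have a prediction rule as explicit as the Pólya urn. We consider isotropic priors, which use the predictors only through their inner products or distances and are the same in every dimension. For responses grouped into finitely many categories, every such prior whose pairwise dependence varies over the unit sphere has a #P-hard prediction rule. No parametric form, latent Gaussian structure or smoothness is assumed. For predictor-dependent isotropic weights with independent and identically distributed atoms, the probability of a cluster is also #P-hard. So is the full urn scheme when the sticks are independent or the number of atoms is finite. Hardness refers to evaluation to polynomially many digits, with the dimension allowed to grow, under nonuniform reductions. We also construct an isotropic prior that does have a closed-form predictor-dependent urn, in which the response reveals one of infinitely many component labels.

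*Keywords:* Computational complexity; Dependent Dirichlet process; Marginal invariance; Pólya urn; Prediction rule; Random partition; Treewidth.

## 1. Introduction

This article concerns prediction in the model $\phi_i\sim G_{x_i}$, where the responses are conditionally independent and the collection $\{G_x:x\in\mathcal X\}$ is assigned a prior. Without predictors, a Dirichlet process prior $DP(\alpha G_0)$ leads to the rule of Blackwell and MacQueen (1973),

$$\Pr(\phi_{n+1}\in B\mid\phi_1,\ldots,\phi_n)=\frac{\alpha G_0(B)+\sum_{i=1}^n1(\phi_i\in B)}{\alpha+n}.\tag{1}$$

The same formula applies when only the indicators $1(\phi_i\in B)$ are recorded. It also gives the probability of any pattern of ties, and it underlies marginal samplers for mixture models (MacEachern, 1994).

Two approaches have been taken to bringing predictors into (1). The first builds the model around the observed predictor values. Examples include the weighted mixtures of Dunson, Pillai and Park (2007) and the partition models of Müller, Quintana and Rosner (2011), Blei and Frazier (2011) and Dahl, Day and Tsai (2017). Such models can have simple allocation rules, but the law for one group of subjects generally changes when other subjects are added. Blei and Frazier (2011) found that, within their class, requiring marginal invariance essentially leads back to independent Chinese restaurant processes.

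The second approach defines one prior on the whole predictor space (MacEachern, 1999; Griffin and Steel, 2006). Dunson and Park (2008) called such priors sample-free, and sought one with a predictor-dependent version of (1). For their kernel stick-breaking process (KSBP), the probability that two subjects are tied has a short formula. Their expression for the probability of a cluster, however, is an alternating sum with exponentially many terms.

Binary regression presents a similar picture. Gaussian process classification is regarded as analytically intractable (Kuss and Rasmussen, 2005), and the exact formulas for probit models involve $n$-variate normal distribution functions (Durante, 2019; Cao, Durante and Genton, 2022). Such experience leaves open whether a better choice of prior would remove the difficulty. Hardness results for belief networks (Roth, 1996) do not settle this, because there the model is part of the input.

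We show that, for grouped responses, no isotropic predictor-dependent prior removes it. The prior is fixed and otherwise arbitrary, and the counting problem is encoded entirely in the data. The obstruction comes from the requirement that probabilities sum to one. This forces a Taylor coefficient of some log probability to have heavy tails, and its moments must then contain a graph rich enough to encode a Boolean formula.

The role of treewidth in counting is familiar from Dalmau and Jonsson (2004) and Curticapean, Dell and Marx (2017), and reduction by interpolation goes back to Valiant (1979). The new step is to find, for every prior in the class, a graph of large treewidth whose coefficient is not too small.

Section 2 defines the priors and the computational problem. Section 3 states the hardness theorems, and Section 4 develops the lemmas behind them. Section 5 gives an exactly solvable example, and Section 6 discusses the assumptions. Proofs follow the discussion.

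## 2. Isotropic Sample-Free Priors

### 2.1 *Formulation and Examples*

Let $\mathcal X$ be the set of finitely supported real sequences, with $\Re^p$ embedded by appending zeros. Let $\pi(x)=\{\pi_h(x),h\ge1\}$ be a random probability vector for each $x\in\mathcal X$. Given these weights, subjects receive independent labels with

$$\Pr(Y_i=h\mid\pi)=\pi_h(x_i).\tag{2}$$

We call the weights *isotropic* if the law of $\{\pi(x_1),\ldots,\pi(x_n)\}$ depends only on the inner products $x_i'x_l$. This includes *distance-based* weights, whose law depends only on the distances $\|x_i-x_l\|$. In both cases a single prior serves for all $p$.

For unit vectors with $x_1'x_2=u$, put

$$\tau(u)=\Pr(Y_1=Y_2),\qquad -1<u<1.$$

We call the weights *predictor-dependent* if $\tau$ is not constant.

This condition is mild. Suppose that the weights are continuous in probability and that $\tau$ is constant. Letting $u\to1$ shows that $\sum_h\mathrm E\{\pi_h(x_1)-\pi_h(x_2)\}^2=0$, so the weights agree almost surely at any two unit vectors. If the weights are also distance-based, they agree at any two points less than 2 apart, and hence at any two points.

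Examples include any link function applied to Gaussian processes with squared exponential or Matérn covariances, and neural networks with independent $N(0,1)$ input weights. Another class consists of the stick-breaking weights

$$\pi_h(x)=U_h(x)\prod_{l<h}\{1-U_l(x)\}.\tag{3}$$

Here the $U_h$ are independent isotropic fields with values in $[0,1]$, with $0<\mathrm E\,U_h(x)<1$ and $\sum_h\pi_h(x)=1$ almost surely. This covers isotropic probit and logit sticks (Rodríguez and Dunson, 2011; Rigon and Durante, 2021). It also covers the KSBP with

$$U_h(x)=V_h\exp(-\psi\|A_hx-\Gamma_h\|^2),$$

where $A_h$ has a fixed number of rows and independent $N(0,1)$ entries.

### 2.2 *Exact Computation*

A family of probabilities, indexed by rational predictors and discrete data, is *tractable* if it can be evaluated with error at most $2^{-b}$ by Boolean circuits of size polynomial in $b$ and the input length. For a conditional probability, nothing is required when the conditioning event is null.

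The definition includes every polynomial-time algorithm, whether it uses products, determinants or dynamic programming. It also allows constants of the prior to be supplied free of charge to polynomially many digits. Rule (1) is tractable.

Let #SAT be the problem of counting the satisfying assignments of a Boolean formula in conjunctive normal form. We call a family *#P-hard* if its tractability would give polynomial-size circuits for #SAT. Such circuits would collapse the polynomial hierarchy (Karp and Lipton, 1980).

## 3. Complexity of Prediction Rules

### 3.1 *Grouped Responses*

Let $B_1,\ldots,B_K$ be a finite measurable partition of the response space, and let $Y_i=h$ when $\phi_i\in B_h$. Then (2) holds with $\pi_h(x)=G_x(B_h)$, whether or not $G_x$ is discrete.

**Theorem 1.** *Under any prior for which the weights $G_x(B_1),\ldots,G_x(B_K)$ are isotropic and predictor-dependent, the prediction rule*

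$$\Pr(Y_{n+1}=h\mid Y_1,\ldots,Y_n,x_1,\ldots,x_{n+1})\tag{4}$$

*is #P-hard, even for predictors of unit length.*

If the weights do not vary with $x$, then (4) depends only on $K$ counts and can be stored in a table of polynomial size. Combining this observation with Section 2.1 gives a dichotomy.

**Corollary 1.** *Assume that #SAT has no polynomial-size circuits. Let the weights $G_x(B_h)$, $h\le K$, be distance-based and continuous in probability. Then (4) is tractable if and only if $G_{x_1}(B_h)=G_{x_2}(B_h)$ almost surely for all $x_1,x_2$ and $h$.*

### 3.2 *Clustering*

Now let

$$G_x=\sum_{h=1}^\infty\pi_h(x)\delta_{\theta_h},\qquad\theta_h\overset{iid}{\sim}G_0,\tag{5}$$

with $G_0$ nonatomic and the atoms independent of the weights. The responses reveal which subjects share a label, but not the labels themselves. The *urn scheme* gives the conditional probabilities that a new subject joins each existing cluster or starts a new one.

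**Theorem 2.** *Suppose that the weights in (5) are isotropic and predictor-dependent.*

*(a) The probability that the cluster containing subject 1 equals a given subset of $\{1,\ldots,n\}$ is #P-hard.*

*(b) The urn scheme is #P-hard if the weights have the form (3). This remains true when the $\delta_{\theta_h}$ are replaced by independent $DP(\alpha G_0)$ bases.*

*(c) The urn scheme is #P-hard if there is an almost surely finite $N$ such that $\pi_h(x)=0$ for all $h>N$ and all $x$.*

The probability in (a) is the one that Dunson and Park (2008) expand by inclusion and exclusion in the proof of their Theorem 4. For isotropic predictor-dependent weights, that sum has no tractable replacement unless #SAT has polynomial-size circuits.

## 4. Structure of the Reduction

### 4.1 *Smoothed Weights*

The weights may be irregular, so we first pass to averaged versions. Let $\mathcal E$ be the space of finitely supported real sequences indexed by all the integers, with basis $\{e_a\}$. Let $\mathcal E_+$ be the span of $\{e_a:a\ge1\}$. Introduce a subject $(v,j)$ for each $v\in\mathcal E$ with $\|v\|<1$ and each $j=0,1,\ldots$.

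For finitely many distinct subjects $(v_i,j_i)$, the matrix with unit diagonal and off-diagonal entries $v_i'v_l$ is positive definite. It is therefore the Gram matrix of a design, and we give these subjects the law of the labels at that design. The laws are consistent because the prior is sample-free. They define an array $\{Y_{v,j}\}$ with the following property, which is all that the lemmas use:

**(I)** The joint law of the labels of distinct subjects depends only on the inner products $v_i'v_l$, $i\ne l$.

By exchangeability in $j$, the frequencies

$$f_h(v)=\lim_{N\to\infty}N^{-1}\sum_{j=1}^N1(Y_{v,j}=h)$$

exist almost surely and sum to one. Averaging over the $j_i$ gives

$$\Pr(A,\ Y_{v_i,j_i}=h_i,\ i\le n)=\mathrm E\Big\{1_A\prod_{i=1}^nf_{h_i}(v_i)\Big\}\tag{6}$$

for any event $A$ determined by finitely many other subjects.

For a finite set $I$ of positive integers, let $\mathcal F_I$ be generated by the subjects whose $v$ is supported on $\{a\le0\}\cup\{2a-1,2a:a\in I\}$. Write $\mathcal F=\mathcal F_\emptyset$ and $\mathrm E_0=\mathrm E(\cdot\mid\mathcal F)$. Part (a) of the next lemma uses a standard argument for exchangeable arrays (Kallenberg, 2005), and part (b) is a form of the inequality of Finner (1992).

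**Lemma 1.** *(a) $\mathcal F_I$ and $\mathcal F_J$ are conditionally independent given $\mathcal F_{I\cap J}$.*

*(b) Let $X_u$ be $\mathcal F_{I_u}$-measurable, $u=1,\ldots,r$, with no integer in more than two of the $I_u$. Then $\mathrm E_0\prod_u|X_u|\le\prod_u(\mathrm E_0|X_u|^2)^{1/2}$.*

A *smoothed weight* is a field $f=f_{h^*}$, where $h^*$ is either a fixed label or the random label $Y_{0,0}$. Write $s=f(0)$. We extend polynomials on $\mathcal E_+$ to complex vectors, and put $z_a=e_{2a-1}+\mathrm ie_{2a}$ for $a\ge1$.

**Lemma 2.** *There are random homogeneous polynomials $P_k$ of degree $k$ such that $f(v)=s+\sum_{k\ge1}P_k(v)$ in $L^2$ for $v\in\mathcal E_+$, $\|v\|<1$. On $\{s=0\}$, $f(v)=0$ almost surely. Let $A\in\mathcal F$ have positive probability, and let $\|\cdot\|_q$ denote the $L^q$ norm given $A$.*

*(a) For a unit vector $v\in\mathcal E_+$ and $q\ge2$, the map $t\mapsto f(tv)$ extends to an $L^q$-valued holomorphic function on $|t|<1/(4q)$, with norm at most $7q$. Hence $\|P_k(v)\|_q\le7q(4q)^k$.*

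*(b) If $\Pr\{A,f(v)\ne s\}>0$ for some $v\in\mathcal E_+$, there are $d\ge1$ and $c>0$ such that $\|P_d(z_1)\|_q\ge cq^{1/2}$ for all even $q$.*

### 4.2 *Heavy Coefficients*

On $\{s>0\}$, define homogeneous polynomials $\kappa_k$ by the formal expansion

$$\log f(tv)=\log s+\sum_{k\ge1}\kappa_k(v)t^k.$$

Set $\kappa_k=0$ on $\{s=0\}$. Write $\kappa_k(v_1,\ldots,v_k)$ for the associated symmetric multilinear form, and similarly for $P_k$. We call $f$ *heavy at $m$*, with constants $(\delta,k_0)$, if

$$\mathrm E\{1(s\ge\delta)|\kappa_k(z_1)|^{2m}\}\ge m^{4m}\quad\text{for some }k\le k_0.\tag{7}$$

A single weight need not be heavy. For instance, the product moments of $\exp\{-Z(x)^2\}$, with $Z$ a centered Gaussian process, are given by determinants. The next lemma shows that finitely many weights summing to one cannot all behave in this way.

**Lemma 3.** *Suppose that $\tau$ is not constant and that almost surely only finitely many $f_h(0)$ are positive. There are $\delta,c>0$ and $k_0$ such that, for every large $m$, the expectation in (7) is at least $c^mm^{5m}$ for some fixed label $h^*$ and some $k\le k_0$.*

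### 4.3 *Diagrams and Counting*

Fix $m$ and $k$ as in (7), and write $\kappa=\kappa_k$ and $M_r=\mathrm E_0|\kappa(z_1)|^{2r}$. A *diagram of order $j$* has $j$ left and $j$ right vertices, each with $k$ numbered legs, and a bijection joining the left legs to the right legs. It is thus a $k$-regular bipartite multigraph.

Assign distinct vectors $z_a$ to the edges of a diagram $\sigma$. Let $X_u$ be the multilinear form $\kappa$ evaluated at the vectors on the legs of vertex $u$. The *value* of the diagram is

$$\nu(\sigma)=\mathrm E_0\Big(\prod_{u\text{ left}}X_u\prod_{u\text{ right}}\overline{X_u}\Big).$$

By (I), it does not depend on the assignment.

A graph has a $g\times g$ *grid minor* if it contains disjoint connected vertex sets $C_{il}$, $1\le i,l\le g$, with an edge between any two whose indices are neighbours in the square grid.

**Lemma 4.** *Given $(\delta,k_0)$, there are $\gamma>0$ and $m_0$ with the following property. Let $f$ be heavy at $m\ge m_0$, and put $D=m^3$. Then there are a connected diagram $\sigma$ of order $j\le m$, with a grid minor of side $g\ge m^\gamma$, and an integer $n\in[\delta D/2,D]$ such that*

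$$\big|\mathrm E\{s^n(1-s)^{D-n}\nu(\sigma)M_{m-j}\}\big|\ge2^{-D}/(km)!.\tag{8}$$

The last lemma uses this diagram to count satisfying assignments.

**Lemma 5.** *Fix $(\delta,k_0)$, and suppose that for every large $m$ some smoothed weight $f$ is heavy at $m$. For each $n\le D=m^3$, suppose that $(1-s)^{D-n}$ is a sum of at most $D^D$ nonnegative $\mathcal F$-measurable variables $R$. Suppose also that each function*

$$Q(v_1,\ldots,v_n)=\mathrm E\Big\{R\prod_{i=1}^nf(v_i)\Big\}\tag{9}$$

*can be evaluated at rational $v_i\in\mathcal E_+$, with error $2^{-b}$, by circuits whose size is bounded by one polynomial in $m$, $b$ and the input length. Then #SAT has polynomial-size circuits.*

## 5. An Exactly Solvable Example

Lemma 3 requires finitely many weights. With infinitely many, all of them can be Gaussian kernels, and this leads to an explicit urn. The use of Gaussian-shaped probabilities to preserve conjugacy is known in state estimation (Han et al., 2015). Here it is applied to every possible outcome.

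**Theorem 3.** *There are constants $c_h,\psi_h>0$ and $\Gamma_h\in\Re$ such that*

$$\sum_{h=1}^\infty c_h\exp\{-\psi_h(z-\Gamma_h)^2\}=1\quad\text{for all }z\in\Re.\tag{10}$$

*Let $Z$ be a centered Gaussian process with covariance $\exp(-\|x_1-x_2\|^2)$, and put $\pi_h(x)=c_h\exp[-\psi_h\{Z(x)-\Gamma_h\}^2]$. Given a nonatomic $G_0$, partition the response space into sets $B_h$ with $G_0(B_h)=\mathrm E\,\pi_h(x)$, and put $G_{0h}=G_0(\cdot\mid B_h)$. Let $G_x=\sum_h\pi_h(x)G_h^*$, where the $G_h^*\sim DP(\alpha G_{0h})$ are independent of each other and of $Z$.*

*This prior is distance-based, predictor-dependent and centered at $G_0$. If $\phi_i\in B_{h_i}$ for $i\le n$, the predictive distribution at $x$ is*

$$\sum_{h=1}^\infty\frac{c_h}{(1+2\psi_h\omega)^{1/2}}\exp\Big\{-\frac{\psi_h(\mu-\Gamma_h)^2}{1+2\psi_h\omega}\Big\}\,\frac{\alpha G_{0h}+\sum_{i:h_i=h}\delta_{\phi_i}}{\alpha+\#\{i:h_i=h\}}.\tag{11}$$

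*Here $\mu$ and $\omega$ are the kriging mean and variance of $Z(x)$, based on observations $\Gamma_{h_i}$ of $Z(x_i)$ with independent normal errors of variance $1/(2\psi_{h_i})$.*

Each allocation probability in (11) takes $O(n^3)$ elementary operations, given the covariances. The example falls outside Theorems 1 and 2 because each response identifies one of infinitely many components. If the responses are grouped into $B_1$ and its complement, Theorem 1 applies and prediction becomes #P-hard.

## 6. Discussion

For grouped responses, an isotropic prediction rule cannot be sample-free, predictor-dependent and tractable, unless #SAT has polynomial-size circuits. Any two of these properties can be had together. Rule (1) lacks only predictor dependence, and a sequential kernel-weighted urn lacks only freedom from the sample.

Isotropy cannot simply be dropped. Choose one coordinate at random, split the predictor space according to whether that coordinate is positive, and use independent Dirichlet processes on the two sides. The joint probability of the data is then a sum of at most $p+1$ explicit terms.

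The hardness theorems concern exact evaluation. The designs used in the proof are nearly orthonormal, and the count is read from late digits of the probabilities. The results therefore do not exclude efficient Monte Carlo approximation. They also do not cover fixed $p$, or families of priors that change with $p$, such as the KSBP with locations drawn in $\Re^p$ itself.

One case of the clustering problem remains open. For infinitely many atoms with general isotropic weights, as in normalized random measures, Theorem 2(a) applies, but we have not proved that the urn scheme is hard. The proof shows that it is hard whenever $f_{Y_{0,0}}$ is heavy at all large $m$ with fixed constants.

## Appendix

We repeatedly use one consequence of (I). A unitary map of the span of $z_1,\ldots,z_N$ is induced by a real orthogonal map of $e_1,\ldots,e_{2N}$, which fixes the subjects generating $\mathcal F$. It therefore preserves the joint law of the $P_k$ and $\kappa_k$ given $\mathcal F$. In particular, the $z_a$ may be permuted or multiplied by separate phases.

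### Proof of Lemma 1.

(a) Let $\xi$ be a bounded function of finitely many of the subjects generating $\mathcal F_I$. There are infinitely many nonpositive coordinates. We can therefore map the coordinates of $\mathcal F_{I\cap J}$ bijectively onto those of $\mathcal F_J$, while fixing those used by $\xi$. Extend this map by the identity on the remaining coordinates of $\mathcal F_I$.

The extended map is injective, so it preserves inner products. By (I), $\mathrm E(\xi\mid\mathcal F_{I\cap J})$ and $\mathrm E(\xi\mid\mathcal F_J)$ have the same $L^2$ norm. The first is a projection of the second, so they are equal. A monotone class argument completes the proof.

(b) We use induction on $r$ to prove the inequality conditionally on any $\mathcal F_T$, for $X_u$ measurable with respect to $\mathcal F_{T\cup I_u}$. The case $r=1$ is the Cauchy–Schwarz inequality. Conditioning on $\mathcal F_{T\cup I_1}$ and applying the induction hypothesis gives

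$$\mathrm E\Big(\prod_u|X_u|\,\Big|\,\mathcal F_T\Big)\le\mathrm E\Big(|X_1|\prod_{u>1}Z_u^{1/2}\,\Big|\,\mathcal F_T\Big),\qquad Z_u=\mathrm E(|X_u|^2\mid\mathcal F_{T\cup I_1}).$$

By (a), $Z_u$ is $\mathcal F_{T\cup(I_u\cap I_1)}$-measurable. The sets $I_u\cap I_1$, $u>1$, are disjoint, so the $Z_u$ are independent given $\mathcal F_T$. Another application of Cauchy–Schwarz gives the result.

### Proof of Lemma 2.

Write $\mathrm E_A$ for expectation given $A$. For $v,w\in\mathcal E_+$, property (I) and (6) show that $\mathrm E_Af(v)=\mathrm E_As$, and that $\mathrm E_A\{f(v)f(w)\}$ is a function $C_A(v'w)$. These identities hold first for fixed labels and cylinder events, and then for all $A\in\mathcal F$. For a random label, sum over the events $A\cap\{h^*=h\}$. Taking $A=\{s=0\}$ proves the assertion about that event.

We use the theorem of Schoenberg (1942) in the form given by Rudin (1959), which does not assume continuity. If $\{C(v_i'v_l)\}$ is positive semidefinite for every finite set of vectors of norm less than one, in every dimension, then $C(u)=\sum_{k\ge0}\lambda_ku^k$ on $(-1,1)$, with $\lambda_k\ge0$. This applies to $C_A$, and $\sum_k\lambda_k\le1$.

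The correspondence $f(v)\leftrightarrow\bigoplus_k\lambda_k^{1/2}v^{\otimes k}$ extends to an isometry between the closed linear spans. Its $k$th term is a limit of $k$th difference quotients along $tv$ at $t=0$. With $A$ the whole space, define $P_k(v)$ as the corresponding limit for $f$. These limits are unchanged by conditioning on an event, so for every $A$,

$$\mathrm E_A\{P_k(v)P_k(w)\}=\lambda_k(v'w)^k,\tag{12}$$

where $\lambda_k$ depends on $A$.

(a) On $[-1/2,1/2]$, expand $f(tv)=\sum_j\beta_jT_j(2t)$ in Chebyshev polynomials. The integral formula for $\beta_j$ and the bound $0\le f\le1$ give $|\beta_j|\le2$. Powers $t^k$ with $k<j$ do not contribute to $\beta_j$, so (12) gives $\|\beta_j\|_2\le2\sum_{k\ge j}2^{-k}$. Interpolating between these bounds yields $\|\beta_j\|_q\le4\cdot4^{-j/q}$.

For complex $t$ with $|t|<1/(4q)$, we have $|T_j(2t)|\le e^{2j|t|}\le e^{j/(2q)}$. The series therefore converges uniformly in $L^q$, with norm at most

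$$4\sum_{j\ge0}\exp\{-j(\log4-1/2)/q\}\le7q.$$

Cauchy's estimate gives the bound on $P_k(v)$.

(b) By assumption, $\lambda_d>0$ for some $d\ge1$. Put $\xi_a=P_d(z_1,\ldots,z_{d-1},z_a)$ for $a\ge d$. Polarizing (12) gives $\mathrm E_A|\xi_a|^2=2^d\lambda_d/d!>0$. Any $N$ of the $\xi_a$ form a unitarily invariant vector in $\mathbb C^N$. Hence

$$\mathrm E_A|\xi_d|^{2r}=\frac{r!\;\mathrm E_A\big(\sum_{a=d}^{d+N-1}|\xi_a|^2\big)^r}{N(N+1)\cdots(N+r-1)}.$$

Apply Jensen's inequality and let $N\to\infty$, to obtain $\mathrm E_A|\xi_d|^{2r}\ge r!(\mathrm E_A|\xi_d|^2)^r$.

Finally, $d!\,\xi_d$ is the average of $\overline{\zeta_1\cdots\zeta_d}\,P_d(\sum_{a\le d}\zeta_az_a)$ over independent uniform phases $\zeta_a$. Each argument is a unitary image of $d^{1/2}z_1$. Thus $d!\,\|\xi_d\|_q\le d^{d/2}\|P_d(z_1)\|_q$, which proves (b).

### Proof of Lemma 3.

Since $\tau(v'w)=\sum_h\mathrm E\{f_h(v)f_h(w)\}$, some $f_h$ is not constant on $\mathcal E_+$. For a finite set $S$ and rational $\delta>0$, consider the event

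$$A=\{f_h(0)\ge\delta\text{ for }h\in S,\ \ f_h(0)=0\text{ for }h\notin S\}.$$

These countably many events cover the sample space up to a null set. We can therefore choose one on which Lemma 2(b) applies to some $f_h$ with $h\in S$. Let $P_d$ be the polynomial that it provides. On $A$, the formal series $f_h(tz_1)$, $h\in S$, sum to one.

Consider any complex formal series, indexed by $S$, that sum to one and have constant terms $s_h\in[\delta,1]$. Denote the coefficients of their logarithms by $\kappa_{hk}$. We claim that there are $k_0$ and $C$, depending only on $S$, $\delta$ and $d$, such that

$$\Lambda:=\max_{h\in S,\ 1\le k\le5d}|\kappa_{hk}|^{1/k}\le C\max_{h\in S,\ 5d<k\le k_0}|\kappa_{hk}|^{1/k}.\tag{13}$$

Otherwise there is a counterexample with $k_0=C=N$ for every large $N$. Rescale $t$ in each so that $\Lambda=1$, and pass to a subsequence that converges coefficientwise. In the limit,

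$$\sum_{h\in S}s_h\exp\{q_h(t)\}=1,$$

where $s_h\ge\delta$, and the $q_h$ are polynomials with $q_h(0)=0$, not all zero. Exponentials of distinct polynomials without constant term are linearly independent. After equal polynomials are collected, some nonzero polynomial still has a positive coefficient. This contradiction proves (13).

On $A$, the variable $P_d(z_1)$ is $s_h$ times a fixed polynomial of weighted degree $d$ in $\kappa_{h1},\ldots,\kappa_{hd}$. It is therefore bounded in modulus by a constant multiple of $\Lambda^d$. By (13),

$$|P_d(z_1)|^5\le C'\Big\{1+\sum_{h\in S}\sum_{k\le k_0}|\kappa_{hk}(z_1)|\Big\}.$$

By Lemma 2(b), the $L^{2m}$ norm of the left side given $A$ is at least a positive multiple of $m^{5/2}$. For large $m$, the same is true of one of the finitely many $\kappa_{hk}(z_1)$. Raise this bound to the power $2m$ and multiply by $\Pr(A)$.

### Proof of Lemma 4.

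We first show that $M_m$ is the sum of $\nu(\sigma)$ over all $(km)!$ diagrams of order $m$. Replace $z_1$ by $N^{-1/2}\sum_{a\le N}z_a$, which leaves $M_m$ unchanged, and expand by multilinearity. By phase invariance, a term vanishes unless the left and right legs carry the same multiset of indices. Of the remaining terms, $O(N^{km-1})$ repeat an index on the left, and each has the factor $N^{-km}$. Letting $N\to\infty$ leaves one copy of each diagram.

By Lemma 1(a), $\nu$ is multiplicative over connected components. Grouping diagrams by the component that contains the first left vertex gives

$$M_m=\sum_\sigma\nu(\sigma)M_{m-j(\sigma)}.\tag{14}$$

Here $\sigma$ runs over the possible components, of which there are at most $(km)!$, and $j(\sigma)$ is the order of $\sigma$.

By polarization, each $\kappa(z_{a_1},\ldots,z_{a_k})$ is a linear combination of products of at most $k$ variables $P_l(v)/s$, with $l\le k$ and $v$ a real unit vector. The number and size of the coefficients are bounded in terms of $k_0$. Lemma 2(a) holds for every $A\in\mathcal F$, so it bounds moments conditional on $\mathcal F$. Lemma 1(b) now gives

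$$|\nu(\sigma)|\le(Cs^{-k})^{2j(\sigma)},\tag{15}$$

with $C$ depending only on $k_0$.

To control small values of $s$, put

$$W=\sum_{n\ge\delta D/2}\binom Dn s^n(1-s)^{D-n},\qquad\mu=\mathrm E(WM_m).$$

For large $m$, Chebyshev's inequality gives $W\ge1/2$ on $\{s\ge\delta\}$. Hence $\mu\ge m^{4m}/2$. Markov's inequality for the binomial factorial moment of order $2km\le\delta D/4$ gives $W\le(4s/\delta)^{2km}$. In particular, $\mu$ is finite.

Since $M_{m-j}\le M_m^{1-j/m}$, Hölder's inequality and (15) show that a component of order $j$ satisfies

$$|\mathrm E\{W\nu(\sigma)M_{m-j}\}|\le\big[\mathrm E\{W(Cs^{-k})^{2m}\}\big]^{j/m}\mu^{1-j/m}\le\mu\,(C_1/m^2)^{2j}.\tag{16}$$

The expectations are over $\{s>0\}$, and $C_1$ depends only on $(\delta,k_0)$.

The cutwidth of a multigraph is the least $w$ for which the vertices can be ordered with at most $w$ edges leaving each initial segment. Call $\sigma$ *narrow* if its cutwidth is at most $m^{1/(2k_0)}-1$.

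A narrow component of order $j$ can be specified by listing its vertices in such an order and then processing their legs. Each leg either waits for a later vertex or joins one of the legs left open by earlier vertices. The number of these components is therefore at most

$$(2m)^{2j}\{m^{1/(2k_0)}\}^{2kj}\le(2m^{3/2})^{2j}.$$

Multiply (14) by $W$ and take expectations. By (16), the narrow components contribute at most

$$\mu\sum_{j\ge1}(2C_1m^{-1/2})^{2j}\le\mu/2$$

in absolute value, for large $m$. As $\mu/2\ge1$, some component that is not narrow has $|\mathrm E\{W\nu(\sigma)M_{m-j}\}|\ge1/(km)!$. Expanding $W$ gives (8).

It remains to find the grid. A graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half its size (Robertson and Seymour, 1986). List this set first, followed by the components one after another, each ordered recursively. If $t$ is the treewidth of $\sigma$, this shows that its cutwidth is at most $k(t+1)\{1+\log_2(2m)\}$. Thus $t\ge m^{1/(3k_0)}$ for large $m$.

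By Theorem 1.1 of Chekuri and Chuzhoy (2016), there is an absolute constant $\epsilon>0$ such that every graph of sufficiently large treewidth $t$ has a grid minor of side at least $t^\epsilon$. Take $\gamma=\epsilon/(3k_0)$.

### Proof of Lemma 5.

Take $\sigma$, $j$, $g$ and $n$ from Lemma 4, and put $r=m-j$. For one of the variables $R$,

$$\Delta=\mathrm E\{Rs^n\nu(\sigma)M_r\}\quad\text{satisfies}\quad|\Delta|\ge(2D)^{-D}/(km)!.\tag{17}$$

These choices and the grid minor depend only on the prior and $m$, so they can be built into a circuit. Let $\Psi$ be a formula with $g$ variables and $g$ clauses, and let $\#\Psi$ be its number of satisfying assignments. Smaller formulas can be padded with unused variables and repeated clauses. Since $g\ge m^\gamma$, it suffices to compute $\#\Psi$ with circuits of size polynomial in $m$.

*Step 1: encoding the formula.* Give each vertex of $\sigma$ a state consisting of two bits. Vertices outside the grid minor must have state $(0,0)$, and adjacent vertices in the same $C_{il}$ must have equal states. In $C_{il}$, the first bit represents variable $i$. The second records whether one of the first $i$ variables satisfies clause $l$.

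On a chosen edge from $C_{il}$ to $C_{i,l+1}$, require the first bits to agree. On a chosen edge from $C_{i-1,l}$ to $C_{il}$, require the new second bit to be one exactly when the old second bit is one or variable $i$ satisfies clause $l$. In row 1, impose the same condition with the old bit equal to zero. In row $g$, require the second bit to be one. There are exactly $\#\Psi$ valid assignments of states.

Now colour each edge by the ordered pair of states at its ends, giving 16 possible colours. A vertex *accepts* a colouring of its legs if the colours agree about its own state and satisfy the constraints on that vertex and its edges. Exactly $\#\Psi$ edge colourings are accepted by every vertex.

*Step 2: expressing the count as a moment.* Assign a distinct vector $z_{e,c}$ from $\{z_a\}$ to each pair of an edge $e$ and a colour $c$. For a left vertex $u$ with edges $e(1),\ldots,e(k)$, put

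$$L_u=\sum\kappa(z_{e(1),c_1},\ldots,z_{e(k),c_k}),$$

where the sum is over the colourings that $u$ accepts. For a right vertex, use the complex conjugate. Let $L=\sum_uL_u$.

Consider a term $\prod_uL_u^{n_u}$ in the expansion of $L^{2j}$, and an edge $e$ from a left vertex $u$ to a right vertex $u'$. Multiplying all the $z_{e,c}$ by a phase $\zeta$ multiplies this term by $\zeta^{n_u-n_{u'}}$. Its conditional mean therefore vanishes unless $n_u=n_{u'}$. Since $\sigma$ is connected and has $2j$ vertices, only the terms with every $n_u=1$ survive.

Next expand $\prod_uL_u$. Separate phases for the $z_{e,c}$ force the two ends of each edge to use the same colour. Every surviving term has conditional mean $\nu(\sigma)$, so

$$\mathrm E_0L^{2j}=(2j)!\,\#\Psi\,\nu(\sigma).$$

Take an unused $z_a$ and put $\tilde L=\kappa(z_a)+\overline{\kappa(z_a)}$. Phase invariance gives $\mathrm E_0\tilde L^{2r}=\binom{2r}rM_r$. By Lemma 1(a),

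$$\mathrm E(Rs^nL^{2j}\tilde L^{2r})=(2j)!\binom{2r}r\,\#\Psi\,\Delta.\tag{18}$$

*Step 3: obtaining the moment from probabilities.* Both $L$ and $\tilde L$ are sums of $O(m)$ terms $\varepsilon\,\kappa(e_{a_1},\ldots,e_{a_k})$, with $\varepsilon\in\{\pm1,\pm\mathrm i\}$. The alternating sum

$$\sum_{T\subset\{1,\ldots,k\}}(-1)^{k-|T|}\,\kappa_l\Big(\sum_{i\in T}e_{a_i}\Big)$$

is zero for $1\le l<k$, and equals $k!\,\kappa(e_{a_1},\ldots,e_{a_k})$ for $l=k$. Write $\ell(tv)=\sum_{l\ge1}\kappa_l(v)t^l$. We can thus construct four lists $\mathcal V_\varepsilon$, each of $O(m)$ integer vectors of norm at most $k$, such that

$$\sum_\varepsilon\varepsilon\sum_{v\in\mathcal V_\varepsilon}\ell(tv)=k!\,Lt^k+O(t^{k+1})\tag{19}$$

as formal series. Construct lists $\tilde{\mathcal V}_\varepsilon$ for $\tilde L$ in the same way.

Put $J=2km$, and let $\mathbf N=(N_\varepsilon,\tilde N_\varepsilon)\in\{0,\ldots,J\}^8$. In (9), use $N_\varepsilon$ copies of $tv$ for each $v\in\mathcal V_\varepsilon$, and $\tilde N_\varepsilon$ copies for each $v\in\tilde{\mathcal V}_\varepsilon$. Set the other arguments to zero. This is possible for large $m$, because $O(m^2)$ arguments are needed and $n\ge\delta m^3/2$. Call the result $Q_{\mathbf N}(t)$.

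By Lemma 2(a) with $q=D$ and Hölder's inequality, $Q_{\mathbf N}$ is holomorphic on $|t|<1/(4kD)$ and is bounded there by $(7D)^D$. With $[t^J]$ denoting the coefficient of $t^J$,

$$[t^J]Q_{\mathbf N}(t)=\mathrm E\Big[Rs^n\,[t^J]\exp\Big\{\sum_\varepsilon N_\varepsilon\sum_{v\in\mathcal V_\varepsilon}\ell(tv)+\sum_\varepsilon\tilde N_\varepsilon\sum_{v\in\tilde{\mathcal V}_\varepsilon}\ell(tv)\Big\}\Big].$$

The right side is a polynomial of degree at most $J$ in the eight entries of $\mathbf N$. Its coefficients are finite, because $n\ge J$ and each $s^l\kappa_l(v)$ has all moments. It is determined by its $(J+1)^8$ values on $\{0,\ldots,J\}^8$.

In this polynomial, substitute $N_\varepsilon=\varepsilon y_1$ and $\tilde N_\varepsilon=\varepsilon y_2$. Since $J=k(2j+2r)$, only the leading terms in (19) and its counterpart for $\tilde L$ contribute to the coefficient of $y_1^{2j}y_2^{2r}$. By (18), that coefficient is

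$$\frac{(k!)^{2m}}{(2j)!\,(2r)!}\,\mathrm E(Rs^nL^{2j}\tilde L^{2r})=\frac{(k!)^{2m}}{(r!)^2}\,\Delta\,\#\Psi.\tag{20}$$

*Step 4: precision.* Approximate $[t^J]Q_{\mathbf N}$ by the $J$th forward difference at zero with step $\eta$, divided by $J!\,\eta^J$. For $J\eta<1/(8kD)$, Cauchy's estimates bound the error by $\eta\,2^{\mathrm{poly}(m)}$. Errors of $2^{-b}$ in the function values add at most $2^{-b}(2/\eta)^J$.

Interpolation and substitution form a fixed linear map, whose coefficients have rational real and imaginary parts with polynomially many bits. We can therefore compute (20) to any polynomial number of digits, with $\log(1/\eta)$ and $b$ polynomial in $m$.

By (17), the multiplier of $\#\Psi$ in (20) has modulus at least $2^{-\mathrm{poly}(m)}$, and it does not depend on $\Psi$. Repeat the calculation for a formula with exactly one satisfying assignment. Since $\#\Psi\le2^g$, dividing and rounding gives $\#\Psi$.

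### Proof of Theorem 1.

Suppose that (4) is tractable. Multiplying successive predictive probabilities, each truncated to $[0,1]$, shows that joint probabilities are tractable. If an initial segment of the data has probability zero, one factor is already within $2^{-b}$ of zero, so the later factors do not matter.

By Lemma 3, there are fixed constants for which some $f=f_h$ is heavy at each large $m$. Expand $(1-s)^{D-n}$ as the sum of the $(K-1)^{D-n}$ products

$$R=\prod_{i=1}^{D-n}f_{h_i}(0),\qquad h_i\ne h.$$

By (6), the function (9) is then the joint probability of $D$ labels.

The corresponding design can be made rational. If $1-\|v_i\|^2=a/a'$ for positive integers $a$ and $a'$, the binary expansion of $aa'$ writes it as a sum of $O(1+\log aa')$ squares. Divide the square roots by $a'$, and append them to $v_i$ in coordinates reserved for subject $i$. This gives rational unit vectors with the required inner products and polynomial description length. Lemma 5 completes the proof.

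### Proof of Theorem 2.

Let $h^*=Y_{0,0}$. By (6), the conditional probability that $h^*=h$, given all the fields $f_l$, is $f_h(0)$.

(a) The binary array $1(Y_{v,j}=h^*)$, $j\ge1$, satisfies (I), because subject $(0,0)$ has inner product zero with every other subject. Its smoothed weights are $f_{h^*}$ and $1-f_{h^*}$. Some $f_h$ is nonconstant on $\{f_h(0)>0\}$, so $f_{h^*}$ is nonconstant. By (12), the function $\tau$ of the binary array is also nonconstant.

The joint probabilities of this array are the probabilities that the cluster of subject $(0,0)$ equals a given set. Lemmas 3 and 5 now apply as in the proof of Theorem 1.

For (b) and (c), a tractable urn scheme gives tractable partition probabilities by multiplication. Take $f=f_{h^*}$. For a partition of $D-n$ subjects into blocks of sizes $n_1,\ldots,n_q$, put

$$R=\sum\prod_{i=1}^qf_{h_i}(0)^{n_i},$$

where the sum is over distinct labels $h_1,\ldots,h_q$ different from $h^*$. There are at most $D^D$ partitions, and their variables $R$ sum to $(1-s)^{D-n}$. By (6), the function (9) is the probability of a single partition of $D+1$ subjects.

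It remains to show that $f$ is heavy at all large $m$. Write $\kappa_k[f]$ for the coefficient $\kappa_k(z_1)$ of a field $f$. For each fixed $h$,

$$\mathrm E\{1(s\ge\delta)\,|\kappa_k[f]|^{2m}\}\ge\delta\,\mathrm E\big[1\{f_h(0)\ge\delta\}\,|\kappa_k[f_h]|^{2m}\big].\tag{21}$$

In case (c), the labels at an orthonormal sequence of predictors almost surely take finitely many values. Hence only finitely many $f_h(0)$ are positive, and Lemma 3 with (21) proves heaviness.

In case (b), construct an independent binary array for each stick, with success frequency $u_h(v)$. Let $Y_{v,j}$ be the index of the first success. This array has the required law, and the law of large numbers gives

$$f_h(v)=u_h(v)\prod_{i<h}\{1-u_i(v)\}.$$

Let $l$ be the first index for which $u_l$ is nonconstant. Such an index exists because $\tau$ is nonconstant. Lemma 3, applied to the $l$th binary array, gives the bound $c^mm^{5m}$ for either $u_l$ or $1-u_l$. For some $\delta'>0$, the event

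$$A=\Big[u_{l+1}(0)\prod_{i<l}\{1-u_i(0)\}\ge\delta'\Big]$$

has positive probability. It is independent of the $l$th array.

On $A\cap\{u_l(0)\ge\delta\}$, we have $f_l(0)\ge\delta\delta'$ and $\kappa_k[f_l]=\kappa_k[u_l]$. On $A\cap\{1-u_l(0)\ge\delta\}$, we have $f_{l+1}(0)\ge\delta\delta'$ and

$$\kappa_k[f_{l+1}]=\kappa_k[1-u_l]+\kappa_k[u_{l+1}].$$

By phase invariance, the last term has mean zero given $A$ and the $l$th array. Jensen's inequality shows that adding it cannot decrease the $2m$th absolute moment. Thus $f_l$ or $f_{l+1}$ satisfies the bound $\Pr(A)c^mm^{5m}$ with threshold $\delta\delta'$. By (21), $f$ is heavy at all large $m$, and Lemma 5 applies.

With Dirichlet process bases, the labels are pairs $(h,i)$, and $\tau$ is divided by $1+\alpha$. The smoothed weights become $w_{hi}f_h(v)$, where the Dirichlet weights $w_{hi}>0$ are independent of the $f_h$. The coefficients $\kappa_k$ are unchanged. The same argument applies to the labels $(l,1)$ and $(l+1,1)$, after restricting to an event on which $w_{l1}$ and $w_{l+1,1}$ are bounded away from zero.

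### Proof of Theorem 3.

Let $r$ be a positive continuous function of period one, and let $\varphi_\eta$ be the $N(0,\eta^2)$ density. The periodic function

$$\frac1{2N}\sum_{j\in\mathbb Z}r(j/N)\,\varphi_\eta(z-j/N)$$

converges uniformly to $r(z)/2$ as $N\to\infty$ and then $\eta\to0$. It can therefore be made to lie between $r/3$ and $2r/3$. Subtracting it from $r$ leaves a positive continuous periodic function bounded by $2r/3$. Starting from $r=1$ and repeating gives (10).

The prior is distance-based because $Z$ is, and $\mathrm E\,G_x=\sum_hG_0(B_h)G_{0h}=G_0$. The weights are continuous in probability and vary with $x$, so they are predictor-dependent by Section 2.1.

Each response reveals its label. The labels contribute a likelihood for $Z$ proportional to $\prod_i\exp[-\psi_{h_i}\{Z(x_i)-\Gamma_{h_i}\}^2]$, which is the stated normal likelihood. Given the data, $Z$ and the bases are independent, and each basis is updated by (1). Integrating $\pi_h(x)$ against $Z(x)\sim N(\mu,\omega)$ gives (11).
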